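# Which $f$-Divergences Let DPO Generalize? An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-DPO family replaces the KL penalty behind DPO by an $f$-divergence. Recent work characterized the generators $f$ for which this loss can be derived, and recommended a displacement-resistant subfamily that includes the nonconvex SquaredPO. We determine the generators for which fitting the training preferences implies learning them. Consider gradient flow on log-linear policies, where some policy in the class ranks each winner first with a margin. For smooth generators at least as steep as KL at zero, we prove that interpolation implies dimension-free generalization if and only if $tf''(t)$ is smallest in the limit $t\to0^+$. For every other such generator, the training loss can tend to zero while almost all test preferences are reversed, at every stopping time. DPO and $\chi$PO satisfy the condition. SquaredPO, reverse KL, Jeffrey, Jensen–Shannon and the $\alpha$-divergences violate it. If winners are only required to beat their losers, KL is the only generator that generalizes. We finally identify the implicit bias of SquaredPO on homogeneous networks. Its log-ratios grow only as $\log\log T$, but its limiting problem suppresses losers without requiring any margin between winners and losers.

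## 1 Introduction

Language models are aligned on finitely many comparisons, in the hope that the learned preferences carry over to new prompts. DPO (Rafailov et al., 2023) does this with a single loss, derived from KL-regularized reward maximization. Wang et al. (2024) extended the derivation to convex $f$-divergences, which made the generator $f$ a design choice.

Pipano et al. (2026) asked how to make that choice. They showed that the derivation needs only $f'(0^+)=-\infty$, and not convexity. To keep the probabilities of winners from collapsing, they proposed the further requirement $\arg\min f\ge1$, called displacement resistance. Their SquaredPO loss meets both requirements. Their analysis concerns optimal solutions of a regularized objective and leaves training dynamics aside.

A large model, however, can drive the loss to zero in many ways, and the dynamics choose among them. We therefore ask: *for which $f$ does the policy found by training rank new pairs correctly?*

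Our first contribution is an exact answer for log-linear policies. Under mild regularity, $f$-DPO generalizes from large-margin data if and only if

$$
tf''(t)\ \ge\ \lim_{s\to0^+}sf''(s)\qquad\text{for all }t>0. \tag{$\star$}
$$

When $(\star)$ holds, the test error after interpolation is $O(1/(\gamma\sqrt N))$ for margin $\gamma$ and $N$ samples, in any dimension. When it fails, there are noiseless problems of fixed margin on which the training loss vanishes and the test error exceeds $99\%$, however large $N$ is. All five generators that Pipano et al. (2026, Figure 1) list as meeting both of their requirements fail $(\star)$.

Our second contribution is a uniqueness theorem. If the data only have a margin between each winner and its loser, then DPO is the only member of the family that generalizes.

We finally examine SquaredPO. We prove that it slows displacement, we identify the problem that it solves in the limit, and we solve an example on which it fails while DPO and $\chi$PO succeed.

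## 2 Preliminaries

Each prompt $x$ has finitely many responses, all with positive probability under a reference policy $\pi_{\rm ref}$. Policies have the form

$$
\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\,e^{h_\theta(x,y)}.
$$

Except in §4, they are log-linear: $h_\theta(x,y)=\langle\theta,\phi(x,y)\rangle$, with $\phi(x,y)\in\mathbb R^d$ and $\|\phi(x,y)\|\le1$. A *problem* consists of $\pi_{\rm ref}$, $\phi$ and a distribution $P$ of triplets $(x,y_w,y_l)$, where $y_w$ is the winner and $y_l$ the loser.

For a triplet, put

$$
a_w=-\log\frac{\pi_\theta(y_w\mid x)}{\pi_{\rm ref}(y_w\mid x)},\qquad
a_l=-\log\frac{\pi_\theta(y_l\mid x)}{\pi_{\rm ref}(y_l\mid x)},\qquad
\Delta=a_l-a_w .
$$

Thus $\Delta=h_\theta(x,y_w)-h_\theta(x,y_l)$ is the gain in the log-odds of the winner against the loser. As in Im and Li (2025), the test error is $\operatorname{err}(\theta)=P(\Delta\le0)$.

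Define $\Psi(a)=-f'(e^{-a})$, so that $\Psi'(a)=tf''(t)$ at $t=e^{-a}$. On $N$ independent triplets from $P$, the $f$-DPO loss is

$$
L(\theta)=\frac1N\sum_{i=1}^N\ell(m_i),\qquad m_i=\Psi(a_{l,i})-\Psi(a_{w,i}),\qquad \ell(m)=\log(1+e^{-\beta m}),
$$

where $\beta>0$ is arbitrary and fixed. We train by gradient flow, $\dot\theta_T=-\nabla L(\theta_T)$, starting from the reference policy $\theta_0=0$. The flow exists for all time because $\|\theta_T\|^2\le TL(0)$. It *interpolates* if $L(\theta_T)\to0$.

**Definition 1.** A generator $f\in C^3(0,\infty)$ is *regular* if $f''>0$ on $(0,1]$, if $f''(t)=O(t^{-K})$ as $t\to0^+$ for some $K$, and if

$$
\kappa:=\lim_{t\to0^+}tf''(t)\quad\text{exists in }(0,\infty].
$$

A regular generator has $f'(0^+)=-\infty$, which is the DPO-inducing criterion of Pipano et al. (2026). It need not be convex. All generators in Table 1 are regular.

## 3 Generalization of DPO with $f$-Divergences

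We consider two senses in which preferences can be easy to learn.

**Definition 2.** A problem is *$\gamma$-separable* if some unit vector $\theta^*$ satisfies $\langle\theta^*,\phi(x,y_w)-\phi(x,y_l)\rangle\ge\gamma$ almost surely. It is *$\gamma$-realizable* if this holds with every response $y\ne y_w$ in place of $y_l$.

**Definition 3.** A generator is *generalizing* if, for all $\gamma,\eta>0$,

$$
\lim_{N\to\infty}\ \sup\ \Pr\Big(\text{the flow interpolates and }\limsup_{T\to\infty}\operatorname{err}(\theta_T)>\eta\Big)=0,
$$

where the supremum is over $\gamma$-realizable problems of any dimension. It is *strongly generalizing* if the same holds over $\gamma$-separable problems.

Our main result characterizes both properties.

**Theorem 1.** *Let $f$ be regular.*

1. *$f$ is generalizing if and only if $(\star)$ holds. Equivalently, $\kappa<\infty$ and $f(t)-\kappa\,t\log t$ is convex.*
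2. *$f$ is strongly generalizing if and only if $tf''(t)$ is constant. Equivalently, the loss is DPO with coefficient $\kappa\beta$.*

Sufficiency follows from Theorem 2 and necessity from Theorem 3.

**Table 1.** The third column is the classification of Pipano et al. (2026), whose names and normalizations we use.

| Generator | $tf''(t)$ | Displacement-resistant | Generalizing |
|---|---|---|---|
| KL (DPO) | $1$ | no | yes, strongly |
| $\chi$PO | $1+t$ | no | yes |
| Jensen–Shannon | $1/(1+t)$ | yes | no |
| $\alpha$-divergence, $\alpha>0$ | $t^{-\alpha}$ | yes | no |
| Reverse KL | $1/t$ | yes | no |
| Jeffrey | $1+1/t$ | yes | no |
| SquaredPO | $(1-\log t)/t$ | yes | no |

Adding a multiple of $t-1$ to $f$ moves $\arg\min f$ without changing the loss. Condition $(\star)$ involves only $f''$, so it is a property of the loss itself.

### 3.1 Which $f$-s Generalize?

The starting point is the identity

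$$
\nabla m=\Psi'(a_l)\,\nabla\Delta+\big(\Psi'(a_w)-\Psi'(a_l)\big)\,\nabla\log\pi_\theta(y_w\mid x), \tag{1}
$$

which follows from $a_l=a_w+\Delta$. The first term is the DPO direction. The second is a supervised update on the winner, with a weight of either sign. During interpolation $\Psi'(a_l)\to\kappa$. Condition $(\star)$ says that the weight is then asymptotically nonnegative, whatever the probability of the winner.

**Theorem 2** (Proof in Appendix A.1). *Let $f$ be regular. Suppose that $(\star)$ holds and the problem is $\gamma$-realizable, or that $tf''(t)$ is constant and the problem is $\gamma$-separable. With probability at least $1-\delta$, if the flow interpolates, then $\|\theta_T\|\to\infty$ and, for all large $T$,*

$$
P\Big(\Delta(\theta_T)\le\tfrac\gamma4\|\theta_T\|\Big)\le\frac{8}{\gamma\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

For these generators, overparameterization guarantees interpolation. Call a sample *memorizable* if there is a vector $v$ such that, for each $i$, the score $\langle v,\phi(x_i,y)\rangle$ is constant over $y\ne y_{l,i}$ and strictly smaller at $y_{l,i}$. This holds, for instance, if the vectors $\phi(x_i,y)-\phi(x_i,y_{w,i})$, for $i\le N$ and $y\neq y_{w,i}$, are linearly independent.

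**Lemma 1** (Proof in Appendix A.2). *Suppose that the sample is memorizable and that, from some time on, all $\Psi'(a_{w,i})$ and $\Psi'(a_{l,i})$ are at least some $c>0$. Then $L(\theta_T)=O(1/T)$. The second hypothesis is automatic under $(\star)$.*

### 3.2 How Do the Other $f$-s Fail?

A violation of $(\star)$, however small and wherever it occurs, can reverse almost all test preferences.

**Theorem 3** (Proof in Appendix A.3). *Let $f$ be regular with $tf''(t)$ nonconstant, and let $\eta\in(0,1)$. There are $\gamma>0$ and, for each $N$, a $\gamma$-separable problem of dimension $N^3+3$ on which the following holds with probability tending to one as $N\to\infty$.*

1. *The sample is memorizable and the flow interpolates.*
2. *On a set of test triplets of probability at least $1-\eta$,*
$$
\Delta(\theta_T)<0\ \text{ for every }T>0,\qquad\text{and}\qquad \pi_{\theta_T}(y_l\mid x)\to1\ \text{ as }T\to\infty .
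$$

*If $(\star)$ fails, the problems can be chosen $\gamma$-realizable.*

The margin does not depend on $N$. By Theorem 2 and Lemma 1, DPO has vanishing error on these same problems.

In the construction, one shared coordinate must grow for the policy to generalize. On one rare prompt, this coordinate also moves a response that never appears in the data. DPO is unaffected by that response. Any other regular generator reacts to it through the second term of (1), which can block the coordinate forever. The model then memorizes its training prompts and ranks the remaining ones backwards.

**A note on convexity.** Condition $(\star)$ forces $f''>0$ everywhere. Convexity is therefore necessary for generalization, although it is not needed to derive the loss. It is not sufficient, as Jensen–Shannon shows.

## 4 SquaredPO

SquaredPO uses $f(t)=\frac12(\log t)^2$, so $\Psi(a)=ae^a$. Pipano et al. (2026) interpret it as DPO with an adaptive coefficient that grows as a response loses probability.

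For general $f$, this coefficient is $\beta(\Psi(a)-\Psi(0))/a$. It is $\beta$ times the average of $\Psi'$ over $[0,a]$, and it tends to $\beta\kappa$. If it is strictly increasing for $a>0$, then $\Psi'<\kappa$ somewhere. By Theorem 1, no regular generator with this safeguard is generalizing.

We now describe what such losses learn. Say that a regular $f$ has *power type* $\alpha>0$ if

$$
\Psi''(a)/\Psi'(a)=\alpha+O(1/a)\qquad(a\to\infty).
$$

This covers SquaredPO, reverse KL and Jeffrey with $\alpha=1$, as well as the $\alpha$-divergences.

In this section $h_\theta$ may be any $C^1$ network that is positively homogeneous of degree $k\ge1$ in $\theta$, and the initial point is arbitrary. Let

$$
A_i(\theta)=\max_y\,h_\theta(x_i,y)-h_\theta(x_i,y_{l,i}),
$$

and consider the problem

$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad A_i(\theta)\ge1,\quad\Delta_i(\theta)\ge0\qquad(i\le N). \tag{2}
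$$

In its KKT conditions, the subdifferential of $A_i$ is the convex hull of the gradients of the maximizing terms.

**Theorem 4** (Proof in Appendix A.4). *Let $f$ have power type $\alpha$, and suppose that the flow interpolates. There is $\bar\gamma>0$ such that the following holds.*

1. *$\|\theta_T\|^k\sim\log\log T/(\alpha\bar\gamma)$. In particular, every log-ratio is $O(\log\log T)$.*
2. *Let $\bar\theta$ be a limit point of $\theta_T/\|\theta_T\|$, and assume that some vector has positive inner product with every $\nabla\Delta_i(\bar\theta)$. Then $\bar\gamma^{-1/k}\bar\theta$ is a KKT point of (2). For log-linear policies the assumption always holds.*
3. *For log-linear policies, let $\theta^R$ minimize $L$ over the ball of radius $R$. Every limit point of $\theta^R/R$ as $R\to\infty$ is a positive multiple of a global solution of (2).*

For comparison, log-linear DPO is logistic regression. Its norm grows as $\log T$, and its direction solves the minimum-norm problem with constraints $\Delta_i\ge1$ (Soudry et al., 2018).

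Part 1 thus proves that SquaredPO displaces probability slowly, which agrees with the measurements of Pipano et al. (2026). Parts 2 and 3 show the cost. In (2), the loser must fall far behind *some* response, while the winner only needs to tie with the loser.

## 5 A Worked Example

The failure of SquaredPO needs neither a tiny margin nor a rare prompt. Take $M>N$ equally likely prompts. Each has responses $(y_w,y_l,y_o)$ with reference probabilities $(\frac12,\frac14,\frac14)$. With $\theta=(s,r,z_1,\dots,z_M)$, the logits of prompt $j$ are

$$
h(y_w)=0,\qquad h(y_l)=-r-z_j,\qquad h(y_o)=10s-3r .
$$

Rescaling the features only rescales $\theta$ and time. After normalization, the direction $r$ makes this problem $1/\sqrt{109}$-realizable.

**Proposition 1** (Proof in Appendix A.5). *Train on any $N\ge1$ distinct prompts.*

1. *Under DPO and $\chi$PO, $\pi_{\theta_T}(y_w\mid x)\to1$ on every prompt.*
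2. *Under SquaredPO, the loss tends to zero and $\pi_{\theta_T}(y_w\mid x)\to0$ on every prompt. On training prompts $\Delta\to\log\frac{3}{2-1/N}$. On all other prompts $\Delta\to-\infty$.*
3. *The norm-constrained global minimizers $\theta^R$ of the SquaredPO loss also have $\Delta\to-\infty$ on all other prompts.*

Part 3 shows that this failure is not caused by a poor local optimum.

## 6 Related Work

The closest work is Pipano et al. (2026), whose question about the choice of $f$ we pursue. Our theorems do not contradict their lemmas, which concern a different property. The $f$-DPO loss is due to Wang et al. (2024). Huang et al. (2025) introduced $\chi$PO and proved coverage guarantees for an empirical minimizer over a finite policy class. Their guarantees do not address which interpolating policy gradient training selects.

Razin et al. (2025) study displacement under gradient flow. Yuan et al. (2025), Gupta et al. (2025) and Chen et al. (2026) show that the relative weight of the winner and loser gradients determines whether the winner's probability rises at a given instant. Identity (1) is a form of that observation. Those three analyses treat one triplet locally in time, whereas Theorem 1 concerns the test error after training on a whole dataset.

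Im and Li (2025) prove generalization bounds for DPO on clustered data. Sasaki and Sato (2026) apply the max-margin theorem of Soudry et al. (2018) to linearized DPO. The KL case of Theorem 2 is a standard consequence of that theorem and is not new.

Our proofs borrow several techniques. Theorem 2 uses a perceptron-style comparison with a separator (Novikoff, 1962). Models with a few shared coordinates and many example-specific ones are familiar from the study of benign overfitting (Shamir, 2022). Theorem 4 adapts the smoothed-margin argument of Lyu and Li (2020) and the regularization-path argument of Rosset et al. (2004). Their theorems do not apply directly, because $m_i$ is a difference of exponentially large terms and is not homogeneous.

## 7 Conclusion

Among regular generators, the generalizing ones are exactly $\kappa\,t\log t$ plus a convex function, where $\kappa=\lim_{t\to0^+}tf''(t)$. Only KL generalizes from pairwise margins alone. Increasing the effective regularization as probabilities fall can slow displacement greatly, but it forfeits the margin guarantee of DPO.

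**Limitations.** Theorem 1 is a worst-case statement about log-linear policies, noiseless preferences, fixed $\beta$ and Euclidean gradient flow. It does not say how often reversal occurs in language models trained with Adam, and we report no experiments. Generators flatter than KL at zero ($\kappa=0$) are not covered. Theorem 4 allows deep networks, but with a single softmax over responses.

## References

- W. Chen, Y. Wu, J. Yang, D. Zeng, Q. Zhao, J. Paisley, M. Chen, Z. Wang. Towards disentangled preference optimization dynamics: Suppress the loser, preserve the winner. ICML, 2026. arXiv:2604.18239.
- A. Gupta et al. AlphaPO: Reward shape matters for LLM alignment. ICML, 2025. arXiv:2501.03884.
- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, D. J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. ICLR, 2025.
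- S. Im, S. Li. Can DPO learn diverse human values? A theoretical scaling law. NeurIPS, 2025. arXiv:2408.03459.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- I. Pipano, S. Sabach, K. Asadi, M. Ghavamzadeh. Displacement-resistant extensions of DPO with nonconvex $f$-divergences. ICLR, 2026. arXiv:2602.06788.
- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, C. Finn. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- N. Razin, S. Malladi, A. Bhaskar, D. Chen, S. Arora, B. Hanin. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.
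- S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. Advances in Neural Information Processing Systems 16, 2004.
- K. Sasaki, I. Sato. On the sparsity of direct preference optimization: Weight disentanglement in the NTK regime. arXiv:2610.37085, 2026.
- O. Shamir. The implicit bias of benign overfitting. COLT, 2022.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- C. Wang, Y. Jiang, C. Yang, H. Liu, Y. Chen. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. ICLR, 2024.
- H. Yuan, Y. Zeng, Y. Wu, H. Wang, M. Wang, L. Leqi. A common pitfall of margin-based language model alignment: Gradient entanglement. ICLR, 2025. arXiv:2410.13828.

## A Proofs

Write $\pi_l$ for the current probability of the loser, and $\pi_o$ for that of a response $y_o\notin\{y_w,y_l\}$. Applying (1) to the logits gives

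$$
\begin{aligned}
X&:=-\frac{\partial m}{\partial h(y_l)}=(1-\pi_l)\Psi'(a_l)+\pi_l\Psi'(a_w),\\
Y&:=\frac{\partial m}{\partial h(y_o)}=\pi_o\big(\Psi'(a_l)-\Psi'(a_w)\big).
\end{aligned}\tag{3}
$$

We also write $\tilde m=-\beta^{-1}\log L$. Constants in limits as $T\to\infty$ may depend on the sample. Lemmas 2 and 3 are in Appendix B.

### A.1 Proof of Theorem 2

Suppose that the flow interpolates. In both cases $\kappa<\infty$. Lemma 2 gives $a_{l,i}\to\infty$, so $\Psi'(a_{l,i})\to\kappa$. Since $a_{l,i}\le2\|\theta\|$, we also have $\|\theta_T\|\to\infty$.

We claim that

$$
\langle\theta^*,\nabla m_i\rangle\ge\kappa\gamma-o(1). \tag{4}
$$

If $\Psi'$ is constant, the second term of (1) vanishes and (4) follows from separability. In the realizable case,

$$
\langle\theta^*,\nabla\log\pi_\theta(y_w\mid x)\rangle=\mathbb E_{y\sim\pi_\theta}\langle\theta^*,\phi(x,y_w)-\phi(x,y)\rangle\in[0,2],
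$$

while $(\star)$ gives $\Psi'(a_w)-\Psi'(a_l)\ge-o(1)$. Again (4) follows from (1).

By (4) and Lemma 2, $\|\nabla\tilde m\|\ge\kappa\gamma-o(1)$. The velocity $\dot\theta$ is a positive multiple of $\nabla\tilde m$, so

$$
\frac{d\tilde m}{dT}=\|\nabla\tilde m\|\,\|\dot\theta\|\ge(\kappa\gamma-o(1))\,\|\dot\theta\|.
$$

Integrating and using $m_i\ge\tilde m-O(1)$ yields $\liminf m_i/\|\theta_T\|\ge\kappa\gamma$.

Now $a_{w,i}$ is bounded below, $\Delta_i>0$ eventually, and $\Psi'(a)\to\kappa$. Hence, for every $\varepsilon>0$,

$$
m_i=\int_{a_{w,i}}^{a_{l,i}}\Psi'(a)\,da\le(\kappa+\varepsilon)\Delta_i+C_\varepsilon .
$$

Therefore $\liminf\Delta_i/\|\theta_T\|\ge\gamma$ for every $i$. Lemma 3, applied to the vectors $\phi(x,y_w)-\phi(x,y_l)$, completes the proof. ∎

### A.2 Proof of Lemma 1

Up to a common shift of the logits, the direction $v$ changes only the loser's logit on each training triplet, and lowers it. By (3), $X_i\ge c$. Thus $\langle v,\nabla m_i\rangle$ is bounded below by a positive constant.

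Since $\ell(m_i)\le N\log2$, each $m_i$ is bounded below. Hence $|\ell'(m_i)|\ge c'\ell(m_i)$ for some $c'>0$. It follows that $\|\nabla L\|\ge c''L$ for some $c''>0$. Then $\dot L\le-(c''L)^2$, which gives the claim. ∎

### A.3 Proof of Theorem 3

**Step 1: Constants determined by $f$.** Let $\bar a=\sup\{a:\Psi'(a)\le0\}\in[-\infty,0)$. We choose $a_0>\bar a$ and a sign $\xi\in\{\pm1\}$ as follows.

- If $(\star)$ fails, take $\xi=1$ and $\Psi'(a_0)<\kappa$. When $\bar a$ is finite, any $a_0$ slightly above $\bar a$ works.
- Otherwise $\bar a=-\infty$. Since $\Psi'$ is nonconstant, we can take $\xi=-1$ and $\Psi'(a_0)>\kappa$.

Fix $a_*\in(\bar a,\min\{a_0,0\})$. Then $\Psi'\ge c$ on $[a_*,\infty)$ for some $c>0$. On every prompt, give the winner reference probability $e^{a_*}$ and split the rest evenly. This ensures that $a_w\ge a_*$ always.

On a prompt with two responses, $m$ is a function $g(\Delta)$ with $g(0)=0$, and $a_l\ge\min\{\Delta,0\}$. By (3), $g'\ge c$ on $[a_*,\infty)$. Put

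$$
G(\Delta)=|\ell'(g(\Delta))|\,g'(\Delta).
$$

On $[a_*,\infty)$ the quantity $a_w$ is bounded, so

$$
0<G\le Ce^{-\beta\Psi(a_l)}\big(\Psi'(a_l)+1\big).
$$

The right side is bounded. This is clear if $\kappa<\infty$. If $\kappa=\infty$, then $\Psi(a)/a\to\infty$, while $\Psi'$ grows at most exponentially by regularity. Let $G_{\max}$ be an upper bound for $G$ on $[a_*,\infty)$.

Since $g(a_*)<0$, we may decrease $\eta$ so that

$$
(1-\eta)\,\ell(g(a_*))>\log2. \tag{5}
$$

**Step 2: The problem.** Let $M=N^3$ and $\theta=(s,r,u,z_1,\dots,z_M)$. On every prompt, $h(y_w)=0$ and $h(y_l)=-\Delta$. There are three kinds of prompts.

| Prompt | Probability | $\Delta$ | Third response |
|---|---|---|---|
| guide | $p_1=\eta/4$ | $\Delta_1=s-r+u$ | none |
| gate | $p_2\le\eta/4$ | $\Delta_2=s+br$ | $h(y_o)=-\xi r$ |
| ordinary, $j\le M$ | $(1-p_1-p_2)/M$ | $\varepsilon(z_j-s)$ | none |

The constants $b,p_2,\varepsilon\in(0,1)$ are chosen below, in this order and independently of $N$.

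The vector $(-1,\,2/b,\,2+2/b,\,0,\dots,0)$ gives $\Delta=1,1,\varepsilon$ on the three kinds. If $\xi=1$, it also places the gate's winner $2/b$ above $y_o$. The features have norm at most $\sqrt3$, and normalizing them only rescales $\theta$ and time. The problem is therefore $\gamma$-separable with $\gamma$ independent of $N$, and $\gamma$-realizable if $\xi=1$.

Let $\hat p_1,\hat p_2,\hat p_3$ be the empirical frequencies of the three kinds. Suppose that the $n=N\hat p_3$ sampled ordinary prompts are distinct. By symmetry and uniqueness of the flow, their coordinates $z_j$ share one value $z$. All other $z_j$ stay at zero. Put

$$
\Delta_3=\varepsilon(z-s),\qquad F_1=\hat p_1G(\Delta_1),\qquad F_2=\hat p_2|\ell'(m)|,\qquad F_3=\hat p_3G(\Delta_3),
$$

where $m$, $X$ and $Y$ now refer to the gate. The flow is

$$
\begin{aligned}
\dot s&=F_1+F_2X-\varepsilon F_3, &\qquad \dot u&=F_1,\\
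\dot r&=-F_1+F_2(bX-\xi Y), & \dot z&=\varepsilon F_3/n .
\end{aligned}\tag{6}
$$

**Step 3: The barrier.** Define $r_0$ by

$$
e^{a_*}+\tfrac12(1-e^{a_*})e^{-\xi r_0}=e^{a_0}.
$$

Fix $r=r_0$ and let $\Delta_2\to\infty$. Then $a_w\to a_0$, $a_l\to\infty$, $\pi_l\to0$ and $\pi_o\to1-e^{a_*-a_0}$. By (3),

$$
\frac{X}{\Psi'(a_l)}\to1,\qquad
\frac{\xi Y}{\Psi'(a_l)}\to(1-e^{a_*-a_0})\Big|1-\frac{\Psi'(a_0)}{\kappa}\Big|>0,
$$

with the convention $1/\infty=0$. The second limit does not depend on $b$. Choose $b\in(0,1)$ smaller than it. Then there is $s_0>|r_0|$ such that

$$
bX-\xi Y<0\qquad\text{whenever }r=r_0\text{ and }s\ge s_0. \tag{7}
$$

We show that the flow enters and never leaves the region

$$
\Omega=\{s>s_0,\ \ r<r_0,\ \ s+br>0,\ \ u>0\}.
$$

**Step 4: Entering $\Omega$.** Regard (6) as a $C^1$ system in four variables, with free parameters $(\hat p_1,\hat p_2,\hat p_3,\varepsilon,1/n)$. For $\hat p_1=p_1$ and $\hat p_2=\varepsilon=0$, its solution is

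$$
(s,r,u,z)=(\tau,-\tau,\tau,0),\qquad \dot\tau=p_1G(3\tau)>0.
$$

Since $G$ is positive and continuous, $\tau(T_1)>s_0$ at some time $T_1$. At that time the solution lies in $\Omega$.

Solutions depend continuously on parameters, uniformly over $(\hat p_3,1/n)\in[0,1]^2$. So there is $\zeta>0$ such that

$$
\max\{|\hat p_1-p_1|,\ \hat p_2,\ \varepsilon\}\le\zeta
\quad\Longrightarrow\quad
\dot s>0\text{ on }[0,T_1]\ \text{ and }\ \theta_{T_1}\in\Omega.
$$

Set $p_2=\min\{\zeta/2,\eta/4\}$. From now on, assume that the sampled ordinary prompts are distinct and that

$$
|\hat p_1-p_1|\le\zeta,\qquad p_2/2\le\hat p_2\le2p_2,\qquad\hat p_3\ge1-\eta.
$$

This event has probability tending to one, by the law of large numbers and the collision bound $N^2/M=1/N$.

**Step 5: Staying in $\Omega$.** The loss never exceeds $\log2$. By (5) and continuity, $\Delta_3>a_*$ at all times, so $0<F_3\le G_{\max}$. On the closure of $\Omega$ we have $\Delta_1>0$ and $\Delta_2\ge0$. Hence $F_1>0$ and $X\ge c$ there.

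On the face $s=s_0$, the coordinate $r$ lies in the compact interval $[-s_0/b,r_0]$. On the face $s+br=0$, we have $m=0$. Thus $|\ell'(m)|\ge c_1$ on both faces, for some $c_1>0$. Choose $\varepsilon\le\zeta$ with

$$
\varepsilon G_{\max}<p_2\,c\,c_1/2.
$$

Then $F_2X>\varepsilon F_3$ on both faces. We now check all four faces.

- If $u=0$, then $\dot u=F_1>0$.
- If $r=r_0$, then $\dot r<0$ by (7).
- If $s=s_0$, then $\dot s>F_2X-\varepsilon F_3>0$.
- If $s+br=0$, then $Y=0$, so $\dot s+b\dot r=(1-b)F_1+(1+b^2)F_2X-\varepsilon F_3>0$.

Hence there is no first exit time. Together with Step 4, this gives $s>0$ for all $T>0$.

**Step 6: Conclusion.** The vector with $s=1$, $r=u=0$ and all $z_j=2$ shows that the sample is memorizable. After time $T_1$, all training values of $a_w$ and $a_l$ are at least $a_*$. Lemma 1 gives $L\to0$.

In particular, the gate's margin $m$ tends to infinity, so $(s,r)$ eventually leaves every bounded set. In $\Omega$ we have $-s/b<r<r_0$, and therefore $s\to\infty$.

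On each unsampled ordinary prompt, $\Delta=-\varepsilon s$. This is negative for all $T>0$ and tends to $-\infty$. Such a prompt has two responses, so the loser's probability tends to one. These prompts have total probability at least $(1-\eta/2)(1-N^{-2})$, which is at least $1-\eta$ for large $N$. ∎

### A.4 Proof of Theorem 4

**Step 1: Estimates on $\Psi$.** Integrating the power-type condition and applying l'Hôpital's rule gives

$$
\log\Psi'(a)=\alpha a+O(\log a),\qquad\log\Psi(a)=\alpha a+O(\log a). \tag{8}
$$

By Lemma 2, each training triplet has $a_l\to\infty$ and eventually $a_w<a_l$. We claim that

$$
\Psi'(a_l)-\Psi'(a_w)=\alpha m\,\big(1+O(1/a_l)\big). \tag{9}
$$

The left side minus $\alpha m$ equals $\int_{a_w}^{a_l}(\Psi''-\alpha\Psi')$. Above $a_l/2$ the integrand is $O(\Psi'/a_l)$, which proves (9) when $a_w\ge a_l/2$.

When $a_w<a_l/2$, (8) gives $m\sim\Psi(a_l)$. The part of the integral above $a_l/2$ is again $O(m/a_l)$. The part below is $O(e^{2\alpha a_l/3})=O(m/a_l)$. This proves (9).

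**Step 2: An approximate Euler inequality.** Put $q=\alpha^{-1}\log\tilde m$, which tends to infinity. The velocity is a positive multiple of $\nabla q$. With the weights $\nu_i$ of Lemma 2,

$$
\nabla q=\sum_i\big(\lambda_i\nabla a_{l,i}+\mu_i\nabla\Delta_i\big), \tag{10}
$$

where

$$
\lambda_i=\frac{\nu_i\big(\Psi'(a_{l,i})-\Psi'(a_{w,i})\big)}{\alpha\tilde m},\qquad
\mu_i=\frac{\nu_i\Psi'(a_{w,i})}{\alpha\tilde m}.
$$

Since $\Psi(a_{l,i})\ge\tilde m-O(1)$, estimates (8) and (9) and Lemma 2 give, for large $T$,

$$
a_{l,i}\ge q-O(\log q),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=1+O(1/q). \tag{11}
$$

A coefficient $\mu_i$ can be negative only if $a_{w,i}<0$. In that case $a_{w,i}$ is bounded, $|\mu_i|=O(\nu_i/\tilde m)$ and $\Delta_i=O(m_i)$. By Lemma 2, we therefore always have $\mu_i\ge-o(1)$ and $\mu_i\Delta_i\ge-O(1)$.

Euler's identity for $h$ gives $\langle\theta,\nabla\Delta_i\rangle=k\Delta_i$ and

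$$
\langle\theta,\nabla a_{l,i}\rangle=k\Big(a_{l,i}+\mathrm{KL}\big(\pi_\theta(\cdot\mid x_i)\,\|\,\pi_{\rm ref}(\cdot\mid x_i)\big)\Big)\ge k\,a_{l,i}.
$$

Thus, for a suitable constant $C$, we can write

$$
\langle\theta,\nabla q\rangle=kq\,(1+E-\epsilon),\qquad E\ge0,\qquad\epsilon=\frac{C\log q}{q}. \tag{12}
$$

**Step 3: Convergence of the normalized margin.** Let $R=\|\theta\|$. We have $a_{l,i}=A_i(\theta)+O(1)=O(R^k)$. By (11), $q=O(R^k)$, so $R\to\infty$. By (12), $R$ is eventually strictly increasing, and we may use $\rho=\log R$ as time.

Let $\hat\theta=\theta/R$, and let $\omega$ be the angle between $\theta$ and $\nabla q$. From $d\theta/d\rho=R^2\nabla q/\langle\theta,\nabla q\rangle$ we obtain

$$
\Big\|\frac{d\hat\theta}{d\rho}\Big\|=\tan\omega,\qquad
\frac{d\log q}{d\rho}=k(1+E-\epsilon)(1+\tan^2\omega).
$$

Once $\epsilon\le1/2$, the last expression is at least $k/2$. Hence $q$ grows exponentially in $\rho$, and $\int^\infty\epsilon\,d\rho<\infty$. Moreover,

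$$
\frac{d}{d\rho}\log\frac q{R^k}\ge k\Big(E+\tfrac12\tan^2\omega-\epsilon\Big).
$$

Since $q/R^k$ is bounded above, it follows that

$$
q/R^k\to\bar\gamma\in(0,\infty),\qquad\int^\infty(E+\tan^2\omega)\,d\rho<\infty. \tag{13}
$$

**Step 4: Proof of part 1.** We have $\frac d{dT}e^{\beta\tilde m}=\beta^2\|\nabla\tilde m\|^2$. By (12), (13) and $k\ge1$, the norm $\|\nabla\tilde m\|=\alpha\tilde m\|\nabla q\|$ is eventually bounded below by a positive constant. By (8) and (13), it is at most $e^{CR^k}\le\tilde m^{C'}$. As $\tilde m$ is increasing, for large $T$,

$$
cT\le e^{\beta\tilde m}\le CT\,\tilde m^{2C'} .
$$

Therefore $\beta\tilde m\sim\log T$ and $q\sim\alpha^{-1}\log\log T$. Part 1 follows from (13), because every log-ratio is $O(R^k)$.

**Step 5: Proof of part 2.** Suppose that $\hat\theta(\rho_j)\to\bar\theta$ with $\rho_j\to\infty$. By (13), there are $\rho_j'\in[\rho_j,\rho_j+1]$ along which $E\to0$ and $\omega\to0$. By (13) and Cauchy–Schwarz, also $\hat\theta(\rho'_j)\to\bar\theta$. Along this sequence, (12) gives

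$$
R^{1-k}\nabla q\to k\bar\gamma\,\bar\theta .
$$

The vector $R^{1-k}\nabla a_{l,i}$ is the $\pi_\theta$-average of the gradients of $h(x_i,y)-h(x_i,y_{l,i})$ at $\hat\theta$. Responses that are not maximal at $\bar\theta$ have vanishing probability. So this vector is bounded, and its limit points $v_i$ are subgradients of $A_i$ at $\bar\theta$.

Multiply (10) by $R^{1-k}$ and take the inner product with the vector in the assumption. The $\lambda_i$ are bounded and $\mu_i\ge-o(1)$, so the $\mu_i$ are bounded too. Along a subsequence we obtain

$$
k\bar\gamma\,\bar\theta=\sum_i\big(\bar\lambda_iv_i+\bar\mu_i\nabla\Delta_i(\bar\theta)\big),\qquad\bar\lambda_i,\bar\mu_i\ge0,\qquad\sum_i\bar\lambda_i=1 .
$$

By (11), (13) and Lemma 2, $A_i(\bar\theta)\ge\bar\gamma$ and $\Delta_i(\bar\theta)\ge0$. Taking the inner product with $\bar\theta$ and using Euler's identity yields

$$
\sum_i\bar\lambda_i\big(A_i(\bar\theta)-\bar\gamma\big)+\sum_i\bar\mu_i\Delta_i(\bar\theta)=0.
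$$

All terms are nonnegative, so each vanishes. This is complementary slackness, and rescaling gives a KKT point of (2).

For log-linear policies, $\nabla\Delta_i$ is constant. Any $\theta_T$ with $T$ large is then a vector as required by the assumption.

**Step 6: Proof of part 3.** Let

$$
S=\{\theta:\ \|\theta\|\le1,\ \Delta_i(\theta)\ge0\text{ for all }i\}.
$$

By homogeneity, the maximizers of $\min_iA_i$ on $S$ are positive multiples of solutions of (2). The sample is strictly separable, so the points with all $\Delta_i>0$ are dense in $S$.

For such a point $\theta$, (8) gives $\log m_i(R\theta)\sim\alpha RA_i(\theta)$. Since $L(\theta^R)\le L(R\theta)$, Lemma 2 gives

$$
\min_im_i(\theta^R)\ge\min_im_i(R\theta)-O(1),
$$

and $\Delta_i(\theta^R)>0$ for large $R$. By (8), we also have $\log m_i(\theta^R)\le\alpha A_i(\theta^R)+O(\log R)$.

Every limit point $\bar\theta$ of $\theta^R/R$ thus lies in $S$ and satisfies $\min_iA_i(\bar\theta)\ge\min_iA_i(\theta)$. By density, $\bar\theta$ is a maximizer. ∎

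### A.5 Proof of Proposition 1

The trained coordinates $z_j$ share one value $z$, and the others stay at zero. On training prompts put $\Delta=r+z$ and $H=10s-3r$.

While $\Delta\ge0$, we have $a_l\ge a_w\ge-\log2>-1$. Hence $X>0$ for all three losses. Let $W=Y/X$ and change time by $d\tau=|\ell'(m)|X\,dT$. The flow becomes

$$
r'=1-3W,\qquad z'=1/N,\qquad s'=10W,
$$

and so

$$
\Delta'=1+1/N-3W,\qquad H'=109W-3 .
$$

At $\Delta=0$ we have $W=0$. Therefore $\Delta>0$ for all $\tau>0$. In each case below $W$ is bounded, so the solution exists for all $\tau$. The rate $d\tau/dT$ is positive and continuous along it, so $\tau\to\infty$ as $T\to\infty$.

**Part 1.** For DPO and $\chi$PO, $\Psi'$ is nonincreasing and lies in $[1,3]$ on the relevant range. Hence $W\le0$, which gives $r\ge\tau$ and $s\le0$. Both competing logits tend to $-\infty$ on every prompt.

**Part 2.** For SquaredPO, put

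$$
\varrho=\frac{\Psi'(a_w)}{\Psi'(a_l)}=e^{-\Delta}\frac{1+a_w}{1+a_w+\Delta}\in(0,e^{-\Delta}].
$$

Then

$$
W=\frac{\pi_o(1-\varrho)}{1-\pi_l(1-\varrho)}\in\big[\pi_o(1-e^{-\Delta}),\,1\big],\qquad\pi_o=\frac{e^H}{2+e^{-\Delta}+e^H}.
$$

If $H\ge-1$ and $\Delta\ge1/3$, it follows that

$$
H'\ge\frac{109\,(1-e^{-1/3})}{3e+1}-3>\frac13. \tag{14}
$$

The equations for $\Delta'$ and $H'$ also give $109\Delta+3H\ge100\tau$.

Suppose that $H$ reaches $-1$ for the first time. Then $\tau\ge1/3$ because $H'\ge-3$. Hence $\Delta\ge1/3$, and (14) gives $H'>0$, a contradiction. So $H>-1$ always.

For $\tau\ge1$, the inequality $H\le\tau$ implies $\Delta\ge97/109$, and then (14) applies. Therefore $H\ge-1+(\tau-1)/3$, so $H\to\infty$.

Consequently $\pi_o\to1$ and $a_w\to\infty$. For large $\tau$, we have $\Delta'<0$ whenever $\Delta\ge2$, so $\Delta$ is bounded. Thus $\varrho=e^{-\Delta}+o(1)$, and

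$$
\Delta'=3e^{-\Delta}-(2-1/N)+o(1).
$$

This forces $\Delta\to\log\frac3{2-1/N}>0$.

Now $m\ge\Delta\,\Psi'(a_w)\to\infty$, so the loss tends to zero. The logit $H$ is shared, so the winner's probability tends to zero on every prompt. On an untrained prompt, the log-odds gain is $r=\Delta-\tau/N\to-\infty$.

**Part 3.** The point with $s=1/10$ and all other coordinates zero is feasible for (2). A global solution therefore has norm at most $1/10$, which gives $r+z_i<1$. It must then solve the strictly convex problem with constraints

$$
10s-2r+z_i\ge1,\qquad r+z_i\ge0
$$

on the training prompts. Let

$$
\lambda=\Big(100+\frac9{N+1}\Big)^{-1},\qquad\mu=\lambda\,\frac{2N-1}{N+1}.
$$

Take $s=10\lambda$ and $z_i=-r=3\lambda/(N+1)$ on the training prompts, with all other coordinates zero. This point makes every constraint tight. It satisfies stationarity with multipliers $\lambda/N$ and $\mu/N$, so it is the unique solution. Since $r<0$, part 3 of Theorem 4 gives the claim. ∎

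## B Technical Lemmas and Their Proofs

**Lemma 2.** *Let $f$ be regular, and suppose that $L\to0$ along a family of parameters. Then $m_i\to\infty$, $a_{l,i}\to\infty$, and eventually $\Delta_i>0$, for every $i$. Moreover, $\tilde m=\min_im_i+O(1)$ and $\nabla\tilde m=\sum_i\nu_i\nabla m_i$, with weights $\nu_i>0$ satisfying*

$$
\sum_i\nu_i=1+O(L),\qquad\sum_i\nu_im_i=\tilde m+O(1).
$$

*Proof.* Since $\ell(m_i)\le NL$, we have $m_i\to\infty$. Probabilities are at most one, so $a_{w,i}$ and $a_{l,i}$ are bounded below. The function $\Psi$ is continuous, and it is increasing on $[0,\infty)$. Hence $\Psi(a_{w,i})$ is bounded below, which forces $a_{l,i}\to\infty$. Monotonicity then gives $a_{w,i}<a_{l,i}$ eventually.

As $m\to\infty$, both $\ell(m)$ and $|\ell'(m)|/\beta$ equal $e^{-\beta m}(1+O(e^{-\beta m}))$. Together with $L\le\ell(\min_im_i)\le NL$, this gives the estimate for $\tilde m$.

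Differentiating $\tilde m$ gives $\nu_i=|\ell'(m_i)|/(\beta NL)$. Thus $\sum_i\nu_i=1+O(L)$ and $\nu_i\le e^{-\beta(m_i-\tilde m)}$. The differences $m_i-\tilde m$ are bounded below, so $\nu_i(m_i-\tilde m)=O(1)$. Since $L\tilde m\to0$, the last estimate follows. ∎

**Lemma 3.** *Let $V,V_1,\dots,V_N$ be independent, identically distributed vectors of norm at most $2$. With probability at least $1-\delta$, every unit vector $\theta$ with $\min_i\langle\theta,V_i\rangle\ge3\gamma/4$ satisfies*

$$
\Pr\big(\langle\theta,V\rangle\le\gamma/4\big)\le\frac8{\gamma\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

*Proof.* We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3). For a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R_N$, with probability at least $1-\delta$ every expectation exceeds its sample mean by at most $2\mathfrak R_N+\sqrt{\log(1/\delta)/(2N)}$.

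Apply it to the ramp function of $\langle\theta,V\rangle$ that equals $1$ below $\gamma/4$, equals $0$ above $3\gamma/4$, and is linear in between. The ramp is $(2/\gamma)$-Lipschitz, and the linear class has complexity at most $2/\sqrt N$. By contraction, $\mathfrak R_N\le4/(\gamma\sqrt N)$. For the vectors $\theta$ in the statement, the sample mean is zero. ∎
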